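# Exact Instance-Optimal Estimation with Multiple LLM Judges, and the Price of Finding the Best Judge

Claude

*Autonomous unpublished manuscript*

**Abstract.** LLM judges differ in price, and their noise varies from one prompt–response pair to the next. Lee et al. (2026) study how to estimate $K$ bounded scores in $\ell_p$, with confidence $1-\delta$ and budget $B$, from $J$ unbiased judges with known costs and unknown variances. They determine the leading error term up to logarithmic factors, with a remainder of order $B^{-2/3}$ or larger, and leave the joint dependence on the variances, $p$ and $\delta$ open. We identify the local asymptotic minimax error exactly, including its constant, and give a closed form that is sharp up to universal constants. We then propose Knock-IVWE, whose error at every budget is at most $1+\eta$ times this optimum plus an explicit $O(1/B)$ remainder. The remainder depends on the prices through their Euclidean norm and their maximum. Finally, we prove that it is unimprovable, jointly in $B$, $K$, $p$, $\delta$ and the prices, once the problem and the budget exceed stated thresholds.

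## 1 Introduction

An evaluator with several LLM judges must decide which judge to use for each prompt–response pair and how much to spend on it. Both decisions depend on variances that have to be learned from the same budget. Lee et al. (2026) formalize this as *budgeted heteroskedastic multi-judge estimation*. With probability $1-\delta$, their algorithm Est-IVWE has $\ell_p$-error at most

$$
\sqrt{\frac{2\mathcal A_p^*\log(4K/\delta)}{B}}+O\big(B^{-\min\{2/3,\ (3p+2)/(4p+4)\}}\big), \tag{1}
$$

where $\mathcal A_p^*$ is the value of an allocation problem. Their local lower bounds match the first term up to logarithms in $K$ and $1/\delta$. At high confidence this gap can be polynomial in $K$, and they give no lower bound for the second term. We therefore ask:

> *What is the smallest error attainable at a given confidence level, and how much of it is due to not knowing which judge is best?*

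**Contributions.** We improve both terms of (1) and prove a matching lower bound for each.

*(a) The optimal allocation at confidence $1-\delta$.* We replace $2\mathcal A_p^*\log(4K/\delta)$ by a smaller quantity $\mathcal Q^*$ and compute it up to universal constants (**Section 3**).

*(b) An algorithm with a $1/B$ remainder.* Knock-IVWE has error $(1+\eta)\sqrt{\mathcal Q^*/B}+O_\eta(1/B)$ at every instance and budget (**Section 4**).

*(c) Lower bounds for both terms.* The constant $\mathcal Q^*$ is asymptotically exact at every instance with positive variances, and sharp up to universal constants at finite budgets. This settles the open problem in Lee et al. (2026, Section 5.3). Our remainder is also necessary for algorithms whose leading term is within a constant factor of optimal (**Section 5**).

**Related Work.** The closest work is Lee et al. (2026), whose model and sample splitting we keep. It extends the single-judge problem of Saha et al. (2026). Neufeld et al. (2014) choose among costly unbiased estimators of one mean and bound the regret in mean squared error. Aznag et al. (2025, 2026) minimize norms of the vector of estimator variances, with one source per mean. Ma et al. (2024) and Bongole et al. (2026) develop general lower bounds for error quantiles. Our asymptotic lower bound follows the Hájek–Le Cam method (van der Vaart, 1998), which Armstrong (2022) applies to adaptive designs with cost constraints. Other borrowed tools are credited where they are used.

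## 2 Problem Setting

An *instance* is a family $P=(P_{k,j})_{k\in[K],j\in[J]}$ of laws on $[0,R]$, where $P_{k,j}$ has mean $s_k$ and variance $\sigma_{k,j}^2\ge0$. We call $(P_{k,j})_j$ the *row* of query $k$. An independent draw from $P_{k,j}$ costs $c_j$. The costs are known and sorted so that $c_1\ge\dots\ge c_J>0$. An algorithm chooses pairs sequentially, possibly at random, spends at most $B$ on every run, and returns $\hat s$.

**Definition 2.1** (Lee et al., 2026). An algorithm is *$(B,\delta,\ell_p)$-budget efficient at $P$ with error rate $\varepsilon$* if $\mathbb P(\|\hat s-s\|_p\le\varepsilon)\ge1-\delta$.

We abbreviate this to "has error rate $\varepsilon$ at $P$".

**Notation.** Throughout, $p\in[1,\infty]$, $\delta\in(0,1/2]$, and

$$
a_k=\min_jc_j\sigma_{k,j}^2,\qquad L=\log\frac1\delta,\qquad \ell_k=\min\{p,\log(ek)\},\qquad \ell=\ell_K .
$$

The sorted entries of $a$ are $a_{(1)}\ge\dots\ge a_{(K)}$. We use $\|\cdot\|_r$ also for $r<1$, so that $\mathcal A_p^*=\|a\|_{p/(p+2)}$. Exponents at $p=\infty$ are limits. We write $\Lambda^K$ for the probability simplex, $\odot$ for the entrywise product, and $g$ for a standard Gaussian vector. The symbols $C,\lesssim,\asymp$ involve only universal constants, unless a subscript says otherwise. Finally, $\|X\|_{\psi_i}=\inf\{t>0:\mathbb Ee^{|X/t|^i}\le2\}$.

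## 3 Oracle Allocation at a Given Confidence Level

Spending $\omega_kB$ on the best judge for query $k$ gives a sample mean of variance $a_k/(\omega_kB)$. We choose $\omega$ to minimize the corresponding Gaussian quantile. With $0/0=0$, define

$$
\mathsf q_\delta(x)=\min\{t\ge0:\mathbb P(\|x\odot g\|_p>t)\le\delta\},\qquad
\mathcal Q^*(a)=\min_{\omega\in\Lambda^K}\mathsf q_\delta\big(\sqrt{a/\omega}\big)^2 . \tag{2}
$$

A union bound gives $\mathcal Q^*\le2\mathcal A_p^*\log(K/\delta)$. The true order is as follows.

**Theorem 3.1** (Closed Form). *Uniformly in $K$, $a$, $p$ and $\delta$,*

$$
\mathcal Q^*(a)\asymp\big\|(\ell_k\,a_{(k)})_k\big\|_{p/(p+2)}+L\,\|a\|_{\min\{1,p/2\}} .
$$

The proof is in Appendix A. Three examples show what changes.

- For $p=2$, $a\equiv1$ and $L=K$, we have $\mathcal Q^*\asymp K^2$, whereas the numerator in (1) is of order $K^3$.
- For $p=\infty$, $a\equiv1$ and fixed $\delta$, we have $\mathcal Q^*\asymp K\log(eK)$, whereas the earlier lower bounds give $K$.
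- For $p=2$, $a=(1,1/K,\dots,1/K)$ and $L=K$, we have $\mathcal Q^*\asymp K$. The earlier oracle allocation $\omega_k\propto\sqrt{a_k}$ has $\omega_1\asymp K^{-1/2}$, so its squared quantile is $\gtrsim K^{3/2}$. Thus the allocation itself has to change.

## 4 Knock-IVWE: A Tournament Algorithm and its Error Rates

Our algorithm selects a judge for each query, measures its variance, and then follows (2). Below, $\hat\sigma^2$ denotes an unbiased sample variance, and all samples are fresh.

> **Algorithm 1: Knock-IVWE.** *Input:* $B,c,p,\delta$ and $\eta\in(0,1]$.
>
> Set $\beta=\eta/10$, $b=\beta B/K$, $B'=(1-4\beta)B$ and $\nu=b/(12\|c\|_2^2)$. If $b<4c_1$, return $0$.
>
> **Phase I: Knockout** (for each $k$). If $\nu c_J<1$, set $\hat\jmath(k)=J$. Otherwise put judge $j$ in seat $j$, and run rounds $r=0,1,\dots$ until all seats are empty:
> 1. Sample each seated judge $j$ exactly $1+\lceil(3/2)^r\nu c_j\rceil$ times, and give it the index $\sqrt{c_j}\,\hat\sigma$.
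> 2. The judge in seat 1 leaves as a *finalist* and keeps its index.
> 3. For each $i\ge1$, the judge with the smaller index in seats $2i$ and $2i+1$ takes seat $i$ in the next round, and the other is eliminated. A judge with no opponent advances.
>
> Let $\hat\jmath(k)$ be the finalist with the smallest index.
>
> **Phase II: Variance estimation.** Sample each pair $(k,\hat\jmath(k))$ exactly $\lfloor b/c_1\rfloor$ times and set $\hat a_k=c_{\hat\jmath(k)}\hat\sigma^2$.
>
> **Phase III: Estimation.** Let $\hat\omega$ attain $\mathcal Q^*(\hat a)$. Sample $(k,\hat\jmath(k))$ exactly $N_k=\lceil(B'\hat\omega_k+b)/c_{\hat\jmath(k)}\rceil$ times, and return the sample means.

**Seeding by price.** Resolving $\sqrt{c_j}\sigma_{k,j}$ to a fixed accuracy takes a number of samples proportional to $c_j$, and so costs an amount proportional to $c_j^2$. Our seeding keeps the sum of squared prices in round $r$ below $2^{-r}\|c\|_2^2$, whoever wins. The accuracy can therefore improve geometrically over the rounds, which avoids a union bound over judges. For equal prices, this geometric schedule is the classical device of Feige et al. (1994) and Even-Dar et al. (2006).

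To state the guarantee, put

$$
G=K^{1/p}\sqrt\ell+K^{(1/p-1/2)_+}\sqrt L,\qquad H=K^{1/p}\ell+L,
$$

$$
\mathcal R_1=\|c\|_2\sqrt{K(K+L)}\;G,\qquad \mathcal R_2=c_1KH .
$$

**Theorem 4.1** (Error Rates of Knock-IVWE). *For every $B>0$ and $\eta\in(0,1]$, Knock-IVWE is $(B,\delta,\ell_p)$-budget efficient at every instance with error rate*

$$
(1+\eta)\sqrt{\frac{\mathcal Q^*(a)}B}+\frac{C\log(e/\eta)}{\eta}\cdot\frac{R\,(\mathcal R_1+\mathcal R_2)}B .
$$

*Proof sketch.* The selected judge has $\sqrt{c_j}\sigma_{k,j}$ within a sub-Gaussian error of scale $R\|c\|_2/\sqrt b$ of the optimum. These errors affect $\mathcal Q^*$ only through their Euclidean norm, which gives $\mathcal R_1$. We then couple the final sample means to Gaussians without losing a constant factor. The coupling error and the underestimation of variances together give $\mathcal R_2$. See Appendix B. ∎

Two choices of $\eta$ are of particular interest.

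**(1) The exact constant.** Fix $K,c,p,\delta,R$ and take $\eta=B^{-1/4}$. The error rate is then $\sqrt{\mathcal Q^*/B}+O(B^{-3/4}\log B)$, uniformly over instances. Both terms improve on (1) for every $p$.

**(2) The price of many judges.** For unit costs and fixed $\eta$ and $\delta$, the remainder is of order $RK^{1+1/p}(\sqrt{J\ell}+\ell)/B$. It grows only as $\sqrt J$, with no logarithm of $J$ or $B$.

## 5 Minimax Lower Bounds

### 5.1 Local Lower Bounds for the Leading Term

Let $P$ have positive variances. A *local family* consists of instances $P^\theta$, defined for $\theta$ near $0\in\mathbb R^K$, with means $s+\theta$ and

$$
\frac{dP^\theta_{k,j}}{dP_{k,j}}(x)=1+\theta_k\frac{x-s_k}{\sigma_{k,j}^2}+O(\theta_k^2)\quad\text{uniformly in }x .
$$

Every such $P$ has a local family, obtained by omitting the last term.

**Theorem 5.1** (Exact Local Lower Bound). *Fix a local family and $0<t<\sqrt{\mathcal Q^*(a)}$. There is $M<\infty$ such that, for all large $B$, no algorithm has error rate $t/\sqrt B$ at every $P^\theta$ with $\|\theta\|_\infty\le M/\sqrt B$.*

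*Proof sketch.* Under a wide Gaussian prior, the posterior is asymptotically Gaussian. Its precisions satisfy the budget constraint on every run, so Anderson's lemma reduces the problem to (2). See Appendix C. ∎

The variances converge uniformly on these neighborhoods, and $\mathcal Q^*$ is monotone and homogeneous. Hence Theorems 4.1 and 5.1 show that **the local asymptotic minimax error is exactly $\sqrt{\mathcal Q^*(a)/B}$.**

The next bound holds at finite budgets, even for a learner who is told the variances. Let $R_k=\min\{s_k,R-s_k\}$.

**Theorem 5.2** (Finite-Budget Local Lower Bound). *There is a universal $C_0\ge2$ with the following property. Let $\delta\le1/16$ and $0<\sigma_{k,j}^2\le R_k^2/2$ for all $k,j$. Suppose an algorithm has error rate $\varepsilon\in(0,\min_kR_k/(4C_0)]$ at every instance with these variances and with means $s'$ satisfying $\|s'-s\|_p\le C_0\varepsilon$. Then $\varepsilon\gtrsim\sqrt{\mathcal Q^*(a)/B}$.*

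*Proof sketch.* Assouad's method uses shifts that are missed with constant probability. We use larger shifts, missed with probability of order $e^{-\ell_k/2}$, and show that enough of them are missed simultaneously. This produces the weights $\ell_k$. See Appendix D. ∎

### 5.2 A Lower Bound for the Remainder

**Theorem 5.3** (Optimality of the Remainder). *For each $\kappa\ge1$ there is $K_\kappa$ with the following property. Let*

$$
\delta\le\frac1{16},\qquad \frac{K\|c\|_2^2}{c_1^2}\ge K_\kappa,\qquad B\ge\frac{K\|c\|_2^2}{c_J}\log\frac{eK}\delta .
$$

*If, for some $\xi\ge0$, an algorithm has error rate $\kappa\sqrt{\mathcal Q^*(a)/B}+\xi$ at every instance, then*

$$
\xi\gtrsim_\kappa\frac{R\,(\mathcal R_1+\mathcal R_2)}B .
$$

*Proof sketch.* For $\mathcal R_1$, we hide one good judge in each row, at position $j$ with probability $c_j^2/\|c\|_2^2$. All judges return the same score except for rare outliers, and the budget is too small to reveal whose outliers are rarest for its price. For $\mathcal R_2$, we hide outliers in a few rows of an otherwise noiseless judge. See Appendix E. ∎

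For unit costs, the conditions say that $KJ$ exceeds a constant and that the budget covers logarithmically many samples per pair. Some size condition is needed: for $K=J=1$ and large $B$, median-of-means attains a constant multiple of the leading term with no remainder.

## 6 Conclusion and Future Work

We determined the exact first-order error of budgeted multi-judge estimation and, for each fixed $\eta$, the order of the additive price of unknown variances. The first result holds instance by instance, while the second concerns the worst instance. We have not shown that the dependence on $\eta$ is optimal, and the constants in Theorems 5.2 and 5.3 are not optimized. Extensions to biased judges and random costs, and an empirical study, remain to be done.

## A Proof of Theorem 3.1: Closed Form

Define $\bar p$ by $1/\bar p=(1/p-1/2)_+$. The following Gaussian estimate is of a known type. In particular, the split at $k=e^p$ appears in Latała et al. (2018, Theorem 1.1).

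**Lemma A.1.** *For $x\ge0$, we have $\mathsf q_\delta(x)\lesssim\|(\sqrt{\ell_k}x_k)_k\|_p+\sqrt L\|x\|_{\bar p}$. The reverse bound holds if $x$ is nonincreasing. In particular, $\mathsf q_\delta(\mathbf 1)\lesssim G$.*

*Proof.* Let $E=\mathbb E\|x\odot g\|_p$. The map $\mathrm{diag}(x):\ell_2\to\ell_p$ has norm $\|x\|_{\bar p}$. Gaussian concentration and $\delta\le1/2$ therefore give

$$
E-C\|x\|_{\bar p}\le\mathsf q_\delta(x)\le E+\sqrt{2L}\|x\|_{\bar p}.
$$

By duality, $\|x\odot g\|_p$ dominates the modulus of a centered Gaussian with standard deviation $\|x\|_{\bar p}$. So $\mathsf q_\delta(x)\gtrsim\sqrt L\|x\|_{\bar p}$, and hence $\mathsf q_\delta(x)\asymp E+\sqrt L\|x\|_{\bar p}$.

To bound $E$ above, use $\mathbb E\sup_k|g_k|/\sqrt{\log(ek)}\le C$ on the indices with $\log(ek)\le p$, and $(\mathbb E|g_1|^p)^{1/p}\le\sqrt p$ on the others.

For the lower bound, let $x$ be nonincreasing and $n=\lfloor e^p\rfloor$. Since $\mathbb E\max_{i\le k}|g_i|\gtrsim\sqrt{\log(ek)}$,

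$$
\|(\sqrt{\ell_k}x_k)_{k\le n}\|_p\le e\max_k\sqrt{\log(ek)}\,x_k\lesssim E .
$$

If $n<K$, divide the indices into consecutive blocks of length $n$ and keep the largest $|g_k|$ in each complete block. Jensen's inequality gives

$$
E\gtrsim\sqrt p\,\|(x_{in})_{i\le K/n}\|_p\ge\sqrt p\,n^{-1/p}\|(x_k)_{k>n}\|_p,
$$

and $n^{-1/p}\ge1/e$. ∎

We now prove the theorem. Discard the zero entries of $a$ and sort the others decreasingly. Hölder's inequality gives, for $y\ge0$ and $r\in[1,\infty]$,

$$
\min_{\omega\in\Lambda^K}\big\|\sqrt{y/\omega}\big\|_r^2=\|y\|_{r/(r+2)} \tag{3}
$$

(Lee et al., 2026, Theorem 3.2). Note that $\bar p/(\bar p+2)=\min\{1,p/2\}$.

For the upper bound, average the minimizers of (3) for $(y,r)=((\ell_ka_k)_k,p)$ and $(y,r)=(a,\bar p)$, and apply Lemma A.1.

For the lower bound, take an optimal $\omega$ and put $x=\sqrt{a/\omega}$. The rearrangement inequality gives $\sum_ka_k/x_{(k)}^2\le\sum_ka_k/x_k^2=1$. By (3),

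$$
\|(\sqrt{\ell_k}x_{(k)})_k\|_p^2\ge\|(\ell_ka_k)_k\|_{p/(p+2)},\qquad \|x\|_{\bar p}^2\ge\|a\|_{\min\{1,p/2\}} .
$$

Since $\mathsf q_\delta$ is permutation invariant, Lemma A.1 concludes the proof. ∎

## B Proof of Theorem 4.1: Error Rates of Knock-IVWE

Rescale so that $R=1$. For $n\ge2$ i.i.d. samples in $[0,1]$, Maurer and Pontil (2009, Theorem 10) prove

$$
\mathbb P(|\hat\sigma-\sigma|>t)\le2e^{-(n-1)t^2/2}. \tag{4}
$$

### B.1 The Tournament

**Lemma B.1.** *Phase I spends at most $b$ per query. With $y_k=\sqrt{c_{\hat\jmath(k)}}\sigma_{k,\hat\jmath(k)}$, we have $\|y_k-\sqrt{a_k}\|_{\psi_2}\lesssim\|c\|_2/\sqrt b$.*

*Proof.* If $\nu c_J<1$, nothing is spent and $0\le y_k-\sqrt{a_k}\le\sqrt{c_J}\le\nu^{-1/2}$. So assume $\nu c_J\ge1$.

The judge in seat $i$ of round $r$ has label at least $i2^r$. Its squared price is thus at most the average of $c_j^2$ over $(i-1)2^r<j\le i2^r$. Since $1+\lceil x\rceil\le3x$ for $x\ge1$, round $r$ costs at most $3(3/4)^r\nu\|c\|_2^2$. The total is at most $12\nu\|c\|_2^2=b$.

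Call $\sqrt{c_j}\sigma_{k,j}$ the *value* of judge $j$. Let $e_{r,i}$ be the absolute difference between index and value in seat $i$ of round $r$, or zero if the seat is empty. Applying (4) conditionally on the earlier rounds gives $\|e_{r,i}\|_{\psi_2}\lesssim(2/3)^{r/2}\nu^{-1/2}$.

Let $j^*$ be an optimal judge, and follow the deterministic seats $i_r=\lfloor j^*/2^r\rfloor$ until $i_r=1$. From round $r$ to round $r+1$, the value of the occupant increases by at most $e_{r,2i_{r+1}}+e_{r,2i_{r+1}+1}$. The comparison of finalists adds at most $\sum_re_{r,1}$. Hence $y_k-\sqrt{a_k}$ is bounded by a sum of at most three errors per round, all in deterministic seats. The triangle inequality in $\psi_2$ completes the proof. ∎

### B.2 Three Probabilistic Lemmas

Let $\bar\Phi$ be the standard Gaussian tail. At $z\ge0$, its hazard rate lies between $\max\{z,(1+z)/3\}$ and $1+z$.

The first lemma is a classical quantile coupling in the style of Komlós et al. (1975). We derive the form we need by Cramér's tilting.

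**Lemma B.2.** *Let $S$ be a sum of independent centered variables in $[-1,1]$, with $\mathrm{Var}(S)=v$. Then $|S|$ is stochastically dominated by $\sqrt v|g_1|+C(1+|g_1|)^2$.*

*Proof.* Since the same argument applies to $-S$, it suffices to show $\mathbb P(S>\sqrt vz+C(1+z)^2)\le\bar\Phi(z)$ for $z\ge0$.

First let $1+z\le\sqrt v$, and tilt the law by $e^{\lambda S}$ with $\lambda=z/\sqrt v\le1$. The cumulant generating function $\psi$ of $S$ satisfies $|\psi'''|\le2\psi''$. Therefore

$$
\psi''(\lambda)=v(1+O(\lambda)),\qquad\psi'(\lambda)=z\sqrt v+O(z^2),\qquad\psi(\lambda)=z^2/2+O(z^3/\sqrt v),
$$

and $\psi''(\lambda)\asymp v$. By Berry–Esseen, the tilted law of $S$ is within $C(1+z)^2/\sqrt v$ of $\mathcal N(z\sqrt v,v)$ in Kolmogorov distance.

The function $f(x)=e^{-\lambda(x-z\sqrt v)}\mathbb 1[x>z\sqrt v]$ has total variation at most 2. Its mean under that Gaussian is $e^{z^2/2}\bar\Phi(z)\gtrsim1/(1+z)$. Thus, for a universal $C_1$,

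$$
\mathbb P(S>z\sqrt v)=e^{\psi(\lambda)-z^2}\mathbb E_\lambda f(S)\le\bar\Phi(z)\,e^{C_1(1+z)^3/\sqrt v}. \tag{5}
$$

Now let $z\ge0$ be arbitrary and $A=\max\{2,24C_1\}$. If $A(1+z)\le\sqrt v$, put $z'=z+A(1+z)^2/\sqrt v$. Then $1+z'\le2(1+z)\le\sqrt v$ and $\bar\Phi(z')\le\bar\Phi(z)e^{-A(1+z)^3/(3\sqrt v)}$, so (5) at $z'$ proves the claim.

Otherwise, apply Bernstein's inequality $\mathbb P(S>\sqrt{2vx}+x)\le e^{-x}$ with $x=(1+z)^2$. Here $e^{-x}\le\bar\Phi(z)$ and $\sqrt{2vx}+x\le(2A+1)(1+z)^2$. ∎

**Lemma B.3.** *For $\beta\in(0,1]$, we have $\mathbb P(\|x\odot g\|_p>(1+\beta)\mathsf q_\delta(x))\le(1-\beta/3)\delta$.*

*Proof.* Assume $x\neq0$, and let $2\bar\Phi(z)=\delta$, so that $z^2\ge0.45$. The S-inequality (Latała and Oleszkiewicz, 1999) states that if a closed symmetric convex set has Gaussian measure $1-2\bar\Phi(z)$, then its dilate by $t\ge1$ has measure at least $1-2\bar\Phi(tz)$. The probability is therefore at most $2\bar\Phi((1+\beta)z)\le\delta e^{-\beta z^2}\le(1-\beta/3)\delta$. ∎

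**Lemma B.4.** *If $X_1,\dots,X_K$ are independent with $\|X_k\|_{\psi_1}\le1$, then $\|X\|_p\le CK^{1/p}\min\{p,\log(eK)\}+x$ with probability at least $1-e^{-x}$.*

*Proof.* Apply Chernoff's bound to each subset of size $m$, of which there are at most $(eK/m)^m$. The $m$ largest $|X_k|$ then sum to more than $m\log(4eK/m)+x$ with probability at most $2^{-m}e^{-x}$.

Outside the union of these events, $|X|$ is weakly majorized by $(\log(4eK/i)+x\mathbb 1[i=1])_i$. So $\|X\|_p\le\|(\log(4eK/i))_i\|_p+x$. Conclude using $\log(K/i)\le\log K$ and, for finite $p$, $\sum_i\log^p(K/i)\le K\Gamma(p+1)\le Kp^p$. ∎

### B.3 Combining the Bounds

If $b<4c_1$, the error is at most $K^{1/p}\le4\mathcal R_2/(\beta B)$. So assume $b\ge4c_1$. The total cost, including rounding, is at most $3Kb+B'+Kc_1\le B$. Put $\delta_1=\beta\delta/6$ and $L_1=\log(1/\delta_1)$.

**Stability of the allocation.** Let $V_k=|\sqrt{\hat a_k}-y_k|$ and $z_k=y_k-\sqrt{a_k}+V_k$, so that $\sqrt{\hat a_k}\le\sqrt{a_k}+z_k$. By (4), $\|V_k\|_{\psi_2}\lesssim c_1/\sqrt b$. Phases I and II are independent across queries. Lemma B.1, and Lemma B.4 with $p=1$ applied to the $z_k^2$, give

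$$
\|z\|_2^2\lesssim\|c\|_2^2(K+L_1)/b \tag{6}
$$

with probability at least $1-\delta_1$.

Let $\omega^*$ attain $\mathcal Q^*(a)$. Set $\omega_k=(1-\beta)\omega_k^*+\beta z_k^2/\|z\|_2^2$, or $\omega=\omega^*$ if $z=0$. Then

$$
\sqrt{\hat a_k/\omega_k}\le\sqrt{\frac{a_k}{(1-\beta)\omega_k^*}}+\frac{\|z\|_2}{\sqrt\beta}.
$$

The triangle inequality, Lemma B.3 and a union bound give, for every realization of $\hat a$,

$$
\sqrt{\mathcal Q^*(\hat a)}\le\frac{1+\beta}{\sqrt{1-\beta}}\sqrt{\mathcal Q^*(a)}+\frac{\|z\|_2}{\sqrt\beta}\,\mathsf q_{\delta_1}(\mathbf 1). \tag{7}
$$

**The final samples.** Apply Lemma B.2 conditionally on Phases I and II. On an enlarged probability space there is a standard Gaussian vector $g$, independent of those phases, such that

$$
|\hat s_k-s_k|\le\frac{y_k|g_k|}{\sqrt{B'\hat\omega_k+b}}+\frac{Cc_1(1+|g_k|)^2}b\le\sqrt{\frac{\hat a_k}{B'\hat\omega_k}}\,|g_k|+D_k,
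$$

where $D_k=V_k|g_k|/\sqrt b+Cc_1(1+|g_k|)^2/b$. The $D_k$ are independent, and $\|D_k\|_{\psi_1}\lesssim c_1/b$. Lemma B.3, used conditionally, and Lemma B.4 give

$$
\|\hat s-s\|_p\le(1+\beta)\sqrt{\mathcal Q^*(\hat a)/B'}+Cc_1(K^{1/p}\ell+L_1)/b \tag{8}
$$

except with probability $(1-\beta/3)\delta+\delta_1$.

**Conclusion.** The bounds (6)–(8) hold together with probability at least $1-\delta$. The resulting coefficient of $\sqrt{\mathcal Q^*(a)/B}$ is $(1+\beta)^2/\sqrt{(1-\beta)(1-4\beta)}$. This is convex in $\beta$, equals 1 at $\beta=0$, and is below 2 at $\beta=1/10$, so it is at most $1+\eta$.

By Lemma A.1, the other terms are at most $C(\mathcal R_1+\mathcal R_2)/(\beta B)$ with $L$ replaced by $L_1$. This replacement costs a factor of at most $L_1/L\lesssim\log(e/\eta)$. ∎

## C Proof of Theorem 5.1: Exact Local Lower Bound

**A uniform Gaussian bound.** Choose $\lambda>0$ with $\mathcal Q^*(a)>t^2(1+\lambda\|a\|_1)$, and let $\mathcal I=\{I\ge0:\sum_ka_kI_k\le1\}$. For $I\in\mathcal I$, taking $\omega_k\propto a_k(I_k+\lambda)$ in (2) shows that $\mathsf q_\delta((I+\lambda)^{-1/2})>t$. By continuity and compactness, there is $\delta'>\delta$ such that

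$$
\mathbb P\big(\|(I+\lambda)^{-1/2}\odot g\|_p>t\big)\ge\delta'\qquad\text{for all }I\in\mathcal I. \tag{9}
$$

Let $\mu$ be the law of $g/\sqrt\lambda$, and choose $M$ with $\mu(\|u\|_\infty>M)<\delta'-\delta$.

**Likelihood expansion.** Consider any sequence of algorithms with $B\to\infty$. Let $\mathbb P_u$ be the law of the run under $P^{u/\sqrt B}$, with $\mathbb P_u=\mathbb P_0$ where the family is undefined, and put $\mathcal L_u=d\mathbb P_u/d\mathbb P_0$. If the $i$-th observation $X_i$ comes from $(k_i,j_i)$, set $Y_i=(X_i-s_{k_i})/\sigma^2_{k_i,j_i}$. With $N_{k,j}$ denoting the sample counts, define

$$
Z_k=\frac1{\sqrt B}\sum_{i:k_i=k}Y_i,\qquad I_k=\sum_j\frac{N_{k,j}}{B\sigma_{k,j}^2},\qquad\widetilde{\mathcal L}_u=\exp\sum_k\Big(u_kZ_k-\frac{u_k^2I_k}2\Big).
$$

The budget constraint gives $I\in\mathcal I$ on every run.

Fix $u$. For large $B$, we have $\mathcal L_u=\prod_i(1+u_{k_i}Y_i/\sqrt B+e_i)$. Here the $Y_i$ are bounded, $e_i=O(1/B)$, and both are conditionally centered under $\mathbb P_0$. There are at most $B/c_J$ factors.

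Orthogonality of martingale increments shows that $\mathbb E_0Z_k^2=O(1)$, and that $\sum_ie_i$ and $B^{-1}\sum_{i:k_i=k}Y_i^2-I_k$ tend to zero in $L^2(\mathbb P_0)$. Expanding the logarithm gives $\log\mathcal L_u-\log\widetilde{\mathcal L}_u\to0$ in probability. Moreover, $\mathbb E_0\mathcal L_u^2\le(1+O(1/B))^{B/c_J}=O(1)$.

On the event $A=\{\|Z\|_1\le h\}$, we have $\widetilde{\mathcal L}_u\le e^{h\|u\|_\infty}$, which is $\mu$-integrable. Uniform integrability for fixed $u$, followed by dominated convergence, yields

$$
\int\mathbb E_0\big[\mathbb 1_A|\mathcal L_u-\widetilde{\mathcal L}_u|\big]\,\mu(du)\to0. \tag{10}
$$

**The Bayes error.** Let $F_u=\{\|\sqrt B(\hat s-s)-u\|_p>t\}$. On each run, $\widetilde{\mathcal L}_u\,\mu(du)$ is proportional to a product Gaussian with precisions $I_k+\lambda$. By Anderson (1955), no translate of an $\ell_p$-ball has more Gaussian mass than the one centered at the mean. So (9) gives $\int\mathbb 1_{F_u}\widetilde{\mathcal L}_u\,d\mu\ge\delta'\int\widetilde{\mathcal L}_u\,d\mu$. Multiplying by $\mathbb 1_A$, taking expectations and using (10) twice,

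$$
\liminf_B\int\mathbb P_u(F_u)\,d\mu\ge\delta'\liminf_B\int\mathbb P_u(A)\,d\mu .
$$

By Cauchy–Schwarz and Chebyshev, $\limsup_B\mathbb P_u(A^c)\le C_u/h$ for a finite $C_u$ not depending on $h$. Fatou's lemma and $h\to\infty$ show that the left side is at least $\delta'$. Algorithms with the stated error rate would make it at most $\delta+\mu(\|u\|_\infty>M)<\delta'$, a contradiction. ∎

## D Proof of Theorem 5.2: Finite-Budget Local Lower Bound

We use the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1). The KL divergence between the laws of a bounded-length run under $P$ and $P'$ is $\sum_{k,j}\mathbb E_P[N_{k,j}]\,\mathrm{KL}(P_{k,j},P'_{k,j})$.

### D.1 An Assouad-Type Lemma for Rare Errors

Draw an instance with independent rows. Row $k$ is determined by a bit $v_k\sim\mathrm{Bernoulli}(\pi)$, where $0<\pi\le1/100$, and by independent auxiliary randomness. Its mean is $s_k^0+v_k\Delta_k$, for fixed $s_k^0$ and $\Delta_k>0$.

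Fix $w\in\Lambda^K$ and write $w(S)=\sum_{k\in S}w_k$. The *$k$-capped run* is the run halted just before its spending on query $k$ would exceed $4w_kB$. Let $\mathbb M_{k,v}$ be its law given $v_k=v$.

**Lemma D.1.** *Suppose that for each $k$ there are a law $\mathbb M_k$ and a number $u_k\ge0$ with*

$$
\mathrm{KL}(\mathbb M_k,\mathbb M_{k,v})\le10^{-4}+vu_k/100,\qquad v\in\{0,1\}. \tag{11}
$$

*Put $\rho_k=\pi e^{-100-u_k}$, $\rho=\min_k\rho_k$ and $\mathcal W=\{k:|\hat s_k-s_k|\ge\Delta_k/2\}$. Then:*

*(i) $\mathbb P(\mathcal W\ne\emptyset)\ge4\rho/5$.*

*(ii) If $w(\{k:\rho_k<100w_k\})\le1/4$, then $\mathbb P(w(\mathcal W)\ge\rho/100)\ge3/4$.*

*Proof.* Let $\mathcal H$ be the complete run, including the output. The likelihood factorizes over rows, so the bits are independent given $\mathcal H$. Put $\mu_k=\mathbb P(v_k=1\mid\mathcal H)$.

Let $F_k$ be the event that query $k$ stays within its cap and $\mu_k<\rho_k$. It is determined by the $k$-capped run, and

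$$
\pi\,\mathbb M_{k,1}(F_k)=\mathbb E[\mu_k\mathbb 1_{F_k}]\le\rho_k .
$$

Data processing, the inequality $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, and (11) give $\mathbb M_k(F_k)\le0.01$. Pinsker's inequality then gives $\mathbb M_{k,0}(F_k)\le0.02$, so $\mathbb P(F_k)\le0.03$. Also $\mathbb P(\mu_k>1/2)\le2\pi\le0.02$.

By Markov's inequality, with probability at least $4/5$ the queries for which one of these two events occurs have weight at most $1/4$. The queries exceeding their caps always have weight at most $1/4$. So with probability at least $4/5$, the set $S=\{k:\rho_k\le\mu_k\le1/2\}$ has $w(S)\ge1/2$.

Given $\mathcal H$, the events $\{k\in\mathcal W\}$ are independent. For $k\in S$ each has probability at least $\rho_k$, because at least one value of $v_k$ puts $k$ in $\mathcal W$. This proves (i).

For (ii), remove from $S$ the indices with $\rho_k<100w_k$, leaving weight at least $1/4$. Let $t=\rho/100$ and $X=\sum_{k\in S\cap\mathcal W}\min\{w_k/t,1\}$. Since $\rho_k\ge100\max\{w_k,t\}$ on $S$, we get $\mathbb E[X\mid\mathcal H]\ge100w(S)\ge25$. The conditional variance is at most the conditional mean. Chebyshev's inequality therefore gives $X\ge1$ with conditional probability at least $0.95$, and $X\ge1$ implies $w(\mathcal W)\ge t$. ∎

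### D.2 Completing the Proof

We use two results of Lee et al. (2026), both valid under our hypotheses.

- Their Theorem 5.1 gives $B\varepsilon^2\gtrsim L\|a\|_{\min\{1,p/2\}}$.
- Their Proposition C.1 gives, for $|\Delta_k|\le R_k/4$, laws on $[0,R]$ with mean $s_k+\Delta_k$ and variance $\sigma_{k,j}^2$. The KL divergence between the unshifted and shifted laws is at most $C\Delta_k^2/\sigma_{k,j}^2$ in either direction.

Sort $a$ decreasingly and let $W=\|(\ell_ka_k)_k\|_{p/(p+2)}$. By Theorem 3.1, it remains to prove $B\varepsilon^2\gtrsim W$. Take

$$
w_k=(\ell_ka_k/W)^{p/(p+2)},\qquad u_k=\ell_k/2,\qquad\pi=1/100,\qquad\Delta_k=C_0\varepsilon w_k^{1/p},
$$

and use the laws of their Proposition C.1 for the rows. Every instance in this prior lies in the prescribed neighborhood.

For $k/2\le i\le k$ we have $w_i\ge w_k/2$, so $w_k\le4/k$. Also $\rho_k\gtrsim k^{-1/2}$. Hence $\rho_k\ge100w_k$ for all $k$ above a universal $k_0$. If the indices $k\le k_0$ have weight above $1/4$, then $W\lesssim a_1\lesssim B\varepsilon^2$ and we are done. So assume that the condition of Lemma D.1(ii) holds.

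Take $\mathbb M_k=\mathbb M_{k,0}$. Each unit of spending on query $k$ contributes at most $C\Delta_k^2/a_k$ to the divergence. Therefore

$$
\mathrm{KL}(\mathbb M_{k,0},\mathbb M_{k,1})\lesssim w_kB\Delta_k^2/a_k=C_0^2\,\ell_kB\varepsilon^2/W .
$$

If $C_0^2B\varepsilon^2/W$ were below a small universal constant, (11) would hold. Then $\|\hat s-s\|_p\ge\frac12C_0\varepsilon(\rho/100)^{1/p}$ with probability at least $3/4$. Since $\ell\le p$, we have $(\rho/100)^{1/p}\gtrsim1$. For a large universal $C_0$, this contradicts the assumed error rate. ∎

## E Proof of Theorem 5.3: Optimality of the Remainder

### E.1 Preliminaries

Rescale so that $R=1$. Let $T(h,\theta)$ put masses $h/2-\theta$, $1-h$ and $h/2+\theta$ on $0$, $1/2$ and $1$. It has mean $1/2+\theta$ and variance at most $h/4$. For $h,\alpha\in(0,1]$,

$$
\mathrm{KL}(T(h,0),T(h,\theta))=-\tfrac h2\log(1-4\theta^2/h^2)\le3\theta^2/h\qquad\text{if }|\theta|\le h/4, \tag{12}
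$$

$$
\mathrm{KL}(T(h,0),T(\alpha h,\theta))\le h\log(2/\alpha)\qquad\text{if }|\theta|\le\alpha h/4. \tag{13}
$$

For (13), note that the likelihood ratio is at most $2/\alpha$ on $\{0,1\}$ and at most 1 at $1/2$.

If $a$ has at most $n$ nonzero entries, each at most $\bar a$, Theorem 3.1 gives

$$
\sqrt{\mathcal Q^*(a)}\lesssim\sqrt{n\bar a}\,\big(n^{1/p}\sqrt\ell+n^{(1/p-1/2)_+}\sqrt L\big). \tag{14}
$$

We also use the testing step of Lee et al. (2026, Appendix C). For $\delta\le1/16$, data processing gives

$$
\mathbb P(F)\le\tfrac12,\ \ \mathbb P'(F)\ge1-\delta\quad\Longrightarrow\quad\mathrm{KL}(\mathbb P,\mathbb P')\ge L/2-\log2\ge L/4. \tag{15}
$$

### E.2 Hiding a Good Judge

We show that there is $A_\kappa$ such that $\mathcal R_1\ge A_\kappa\mathcal R_2$ implies $\xi\gtrsim_\kappa\mathcal R_1/B$. The construction adapts the hidden-arm argument for bandits (Mannor and Tsitsiklis, 2004).

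**Three regimes.** Let $K_1$ be a large universal constant. Define $m$, the number of queries on which we force an error, and $u$ as follows.

- **(a)** If $K\le K_1L$, take $m=K$ for $p\le2$ and $m=1$ for $p>2$, and let $u=L/m$.
- **(b)** If $K>K_1L$ and $\sqrt L\ge15K^{1/p}\sqrt\ell$, take $m=1$ and $u=L/2$.
- **(c)** Otherwise, take $u=\ell/2$ and $m=10^{-4}e^{-100-u}K$.

In every regime,

$$
m^{1/p}\sqrt u\asymp G,\qquad m^{1/p}u\le H. \tag{16}
$$

In (a), this follows from $K^{1/p}\sqrt\ell\le2K^{\max\{1/p,1/2\}}$. In (b) and (c), $L\le K$ gives $G\asymp K^{1/p}\sqrt\ell+\sqrt L$. In (c), we also use $\ell\le p$, which gives $m^{1/p}\asymp K^{1/p}$.

**Construction.** For $\alpha\in(0,1)$ to be chosen, put

$$
\gamma=\frac{10^{-5}}{K_1\log(2/\alpha)},\qquad\tau=\frac{\gamma\|c\|_2^2(K+L)}B,\qquad\Delta=\frac1{40}\sqrt{\frac{\tau Ku}B}.
$$

In a row with shift $\theta\in\{0,\pm\Delta\}$, a *poor* judge $j$ has law $T(\tau/c_j,\theta)$ and a *good* one has law $T(\alpha\tau/c_j,\theta)$. The budget assumption gives $\tau/c_j\le1$. By (16),

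$$
m^{1/p}\Delta\asymp G\sqrt{\frac{\tau K}B}=\frac{\sqrt\gamma\,\mathcal R_1}B,\qquad
\frac{c_1\Delta}\tau=\frac{c_1Ku}{1600B\Delta}\lesssim\frac{\mathcal R_2}{\sqrt\gamma\,\mathcal R_1}.
$$

So if $A_\kappa$ is large enough in terms of $\alpha$, then $\Delta\le\alpha\tau/(4c_1)$. All the laws are then valid, and (12) and (13) apply.

Call an instance *planted* if each row has exactly one good judge. At a planted instance $a_k\le\alpha\tau$, so (14) gives $\sqrt{\mathcal Q^*/B}\lesssim\sqrt\alpha\,m^{1/p}\Delta$. Choose $\alpha$ to be a small universal multiple of $\kappa^{-2}$, so that $\kappa\sqrt{\mathcal Q^*/B}\le m^{1/p}\Delta/4$.

It now suffices to find a planted instance at which the error rate must be at least $m^{1/p}\Delta/2$. This gives $\xi\ge m^{1/p}\Delta/4\gtrsim_\kappa\mathcal R_1/B$.

**Regime (a).** Let $\mathbb P_0$ be the law of the run when all judges are poor and all shifts are zero. Let $b_k$ be the expected spending on query $k$ under $\mathbb P_0$. Since $\sum_jc_j^2(\mathbb E_0N_{k,j}/c_j)=b_k$, each row has a judge $j$ with $\mathbb E_0N_{k,j}/c_j\le b_k/\|c\|_2^2$. Make that judge good.

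Shift the $m$ rows with the smallest $b_k$, either all by $+\Delta$ or all by $-\Delta$, and call the resulting laws $\mathbb P_\pm$. By (12) and (13),

$$
\mathrm{KL}(\mathbb P_0,\mathbb P_\pm)\le\frac{\tau B\log(2/\alpha)}{\|c\|_2^2}+\frac{3\Delta^2}\tau\cdot\frac{mB}K=\frac{10^{-5}(K+L)}{K_1}+\frac{3L}{1600}<\frac L4 .
$$

If both error rates were below $m^{1/p}\Delta$, the two success events would be disjoint. One of them would have $\mathbb P_0$-probability at most $1/2$, contradicting (15).

**Regimes (b) and (c).** Use Lemma D.1 with $w_k=1/K$, $\pi=1/100$, $u_k=u$ and shifts $v_k\Delta$. Independently in each row, the good judge is $j$ with probability $c_j^2/\|c\|_2^2$. Let $\mathbb M_k$ be the law of the $k$-capped run when row $k$ is entirely poor and unshifted, and the other rows follow the prior.

By joint convexity of KL, we may condition on the other rows and on the position of the good judge. With expectations under $\mathbb M_k$,

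$$
\begin{aligned}
\mathrm{KL}(\mathbb M_k,\mathbb M_{k,v})&\le\sum_j\mathbb E[N_{k,j}]\Big(\frac{c_j^2}{\|c\|_2^2}\cdot\frac\tau{c_j}\log\frac2\alpha+\frac{3v\Delta^2c_j}\tau\Big)\\
&\le\frac{4B}K\Big(\frac{\tau\log(2/\alpha)}{\|c\|_2^2}+\frac{3v\Delta^2}\tau\Big)\le10^{-4}+\frac{vu}{100}.
\end{aligned}
$$

In regime (b) we have $L\ge225$. Part (i) of the lemma gives error at least $\Delta/2$ with probability at least $0.008e^{-100-L/2}>\delta$.

In regime (c) we have $K>K_1$ and $\rho\gtrsim K^{-1/2}$, so $\rho\ge100/K$ for a suitable $K_1$. Part (ii) gives $|\mathcal W|\ge m$, and hence error at least $m^{1/p}\Delta/2$, with probability at least $3/4$.

In both regimes, averaging over the prior yields the required planted instance.

### E.3 Hiding Outliers

We show that $\xi\gtrsim_\kappa\mathcal R_2/B$ whenever $K$ is large enough in terms of $\kappa$.

For $u\in\{L,\ell/2\}$, put $\Delta=c_1Ku/(1200B)$. In a row with shift $\theta\in\{0,\Delta\}$, judge 1 has law $T(2\theta,\theta)$, and each judge $j\ge2$ has law $T(4c_1\Delta/c_j,\theta)$. The budget assumption gives $c_1\Delta/c_J\le1/1200$, so these laws are valid. Unshifted rows have $a_k=0$, and shifted rows have $a_k\le c_1\Delta$.

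The KL divergence from an unshifted row to a shifted row is at most $3\Delta/c_1$ per unit of spending. This follows from $-\log(1-2\Delta)\le3\Delta$ for judge 1, and from (12) for the others.

**The term $L$.** Take $u=L$. Under the unshifted instance, some query has expected spending at most $B/K$. Shifting that query alone gives divergence at most $L/400$. By (15), one of the two error rates is at least $\Delta/2$. At both instances, Theorem 3.1 gives

$$
\sqrt{\mathcal Q^*/B}\lesssim\sqrt{c_1\Delta L/B}\asymp\Delta/\sqrt K .
$$

For large $K$, it follows that $\xi\ge\Delta/4\asymp c_1KL/B$.

**The term $K^{1/p}\ell$.** Let $\pi\le1/100$ be a small universal multiple of $\kappa^{-2}$. If $L>\pi K^{1/p}\ell$, the previous bound suffices. Otherwise take $u=\ell/2$ and $n=2\pi K$. For large $K$, we have $n\ge1$ and $\pi e^{-100-u}\ge100/K$.

Apply Lemma D.1(ii) with $w_k=1/K$, $u_k=u$ and $\mathbb M_k=\mathbb M_{k,0}$. Condition (11) holds because $(4B/K)(3\Delta/c_1)=u/100$. So the error is $\gtrsim n^{1/p}\Delta$ with probability at least $3/4$. By Markov's inequality, at most $n$ rows are shifted with probability at least $1/2$. Both events occur with probability at least $1/4>\delta$. Hence some instance with at most $n$ shifted rows has error rate $\gtrsim n^{1/p}\Delta$.

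The condition $L\le\pi K^{1/p}\ell$ implies $L\le n$ for $p\le2$, and $L\le n^{2/p}\ell$ for $p>2$. At that instance, (14) therefore gives

$$
\kappa\sqrt{\mathcal Q^*/B}\lesssim\kappa\, n^{1/p}\sqrt{nc_1\Delta\ell/B}\asymp\kappa\sqrt\pi\,n^{1/p}\Delta .
$$

By the choice of $\pi$, we obtain $\xi\gtrsim n^{1/p}\Delta\gtrsim_\kappa c_1K^{1+1/p}\ell/B$.

The zero variances here are only a convenience. Runs have bounded length and the bound of Theorem 3.1 is continuous in $a$, so the conclusion persists when $T(0,0)$ is replaced by $T(h,0)$ with $h>0$ small enough.

### E.4 Combining the Bounds

If $\mathcal R_1\ge A_\kappa\mathcal R_2$, Appendix E.2 proves the theorem.

Otherwise $\mathcal R_1+\mathcal R_2\le(A_\kappa+1)\mathcal R_2$. Since $\ell\le K$, we have $\sqrt{K+L}\,G\ge H$. Consequently

$$
\|c\|_2\sqrt K\,H\le\mathcal R_1<A_\kappa c_1KH,
$$

which gives $K_\kappa\le K\|c\|_2^2/c_1^2<A_\kappa^2K^2$. For $K_\kappa$ large enough, $K$ is therefore large enough for Appendix E.3 to apply. ∎
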